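# A probabilistic study of the limits of sorting inequalities for the discrete ordered median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the linear programming bounds for the Discrete Ordered Median Problem can be raised, on random instances, by inequalities valid for all sorted assignments. There are $n$ clients, the costs are independent and uniform on $[0,p]$, and the weights are nonnegative with sum one. We assume that $p\to\infty$ and that $K=n/p$ exceeds a large constant. With high probability, once a known preprocessing is applied, all such inequalities together add at most $15\sqrt{\ln K/K}$ to the two-index bound, simultaneously for all weights. This order is attained, even against the tightest formulation of Labbé, Ponce and Puerto. Without preprocessing, the largest gain from their order constraints is $(\log^* n)/K+O(\sqrt{\ln K/K})$, where $\log^*$ is the iterated logarithm. We also prove that the classical three-index and two-index bounds coincide on every instance, which answers a question of those authors.

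*Keywords:* Discrete multifacility location; Ordered median problem; Integrality gap; Probabilistic analysis

## 1. Introduction

The Discrete Ordered Median Problem (DOMP) asks for $p$ facilities that minimize a weighted sum of the sorted allocation costs. It contains the $p$-median, $p$-center and $k$-centrum problems. Boland et al. [3] gave a three-index formulation and Marín et al. [9] a two-index one.

Labbé, Ponce and Puerto [7] strengthened both by means of *order constraints*. On random matrices with 20 and 40 clients, the average integrality gap fell from 7.34% to 2.29%. They related this improvement to the facets of an assignment polytope, and asked whether the two older bounds are always equal. The order constraints were later used in column generation [5] and in constraint relaxation [10]. Benders decompositions appear in [8,12], and Blanco et al. [2] study when the relaxation is exact for convex objectives.

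This raises the question of how much a *complete* description of the assignment polytope would add. In this paper we answer it, up to a constant factor, for independent uniform costs on $[0,p]$ with $p\to\infty$ and $K=n/p$ above a large constant. The weights sum to one, so that the $p$-median optimum is close to 1. Let $\varepsilon=\sqrt{\ln K/K}$. The following statements hold with high probability.

* After the feasibility preprocessing of [7], the complete description adds at most $15\varepsilon$ to the two-index bound, for all weights (Theorem 1).
* For a $k$-centrum objective it adds at least $\varepsilon/4$, even when the order constraints are also present (Theorem 2).
* Without preprocessing, the largest gain from the order constraints is $(\log^*n)/K+O(\varepsilon)$ (Theorem 3).

For the $p$-center problem the last phenomenon extends to every fixed ratio $p/n$, including those tested in [7]. With costs uniform on $[0,n]$ and no preprocessing, the older bounds are $O(1)$, the order constraints give $\log^*n+O(1)$, and the optimum is asymptotic to $\ln n$.

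The closest earlier work is that of Ahn et al. [1]. For uniform costs, $p\to\infty$ and $p=o(n/\log n)$, they show that the $p$-median relaxation gives half of the optimum. Sorting plays no role there, but we borrow the idea of opening all facilities by equal amounts. Convex minorants of cumulative weights were used by Rychlik [15] to bound expected order statistics of dependent, identically distributed variables. Proposition 1 and the coupling in Theorem 1 adapt that idea to marginals that differ among clients and are themselves decision variables.

Section 2 presents the formulations and Section 3 compares their bounds. Section 4 applies the results to the usual test instances.

## 2. The problem and some formulations

Let $I=\{1,\dots,n\}$ index both clients and facilities. A *couple* $e=ij$ has cost $C_e\ge0$. Couples are ordered by cost, with ties broken lexicographically, and $\preceq$ denotes this order. The weights satisfy $\lambda^k\ge0$ and $\sum_k\lambda^k=1$.

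For a set $S$ of $n$ couples with sorted costs $c^1(S)\le\dots\le c^n(S)$, put
$$f(S)=\sum_{k=1}^n\lambda^kc^k(S).$$
We call $S$ an *assignment* if it contains one couple of each client. The optimal value $z^*$ of DOMP is the minimum of $f$ over assignments using at most $p$ facilities.

Let $Y=\{y\in[0,1]^n:\sum_jy_j=p\}$ and
$$X=\Big\{x\ge0:\ \sum_jx_{ij}=1\ \ \forall i,\quad x_{ij}\le y_j\ \ \forall i,j\ \text{ for some }y\in Y\Big\}.$$
To verify that $x\in X$, a vector $y\in[0,1]^n$ with sum at most $p$ suffices. We write $U_x(t)=\sum_{e:C_e>t}x_e$ and $a^+=\max\{a,0\}$. Only linear relaxations are described below.

### 2.1. Three-index formulations

Variable $x_e^k\ge0$ places couple $e$ in position $k$, and $x_e=\sum_kx_e^k$. One minimizes $\sum_{k,e}\lambda^kC_ex_e^k$ subject to
$$(x_e)\in X,\qquad\sum_ex_e^k=1\quad k=1,\dots,n.\tag{1}$$
Formulation $DOMP_1$ [3] adds
$$\sum_eC_ex_e^{k-1}\le\sum_eC_ex_e^k\quad k=2,\dots,n.\tag{2}$$
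Formulation $DOMP_3$ [7] adds instead the order constraints
$$\sum_{e'\succeq e}x_{e'}^{k-1}+\sum_{e'\preceq e}x_{e'}^k\le1\quad\text{for all }e,\ k=2,\dots,n.\tag{3}$$

### 2.2. Two-index formulation

We write the sorting variables of $DOMP_2$ [9] as nonincreasing, right-continuous step functions $u_k:[0,\infty)\to[0,1]$ that jump only at cost values. One minimizes $\sum_k\lambda^k\int_0^\infty u_k(t)\,dt$ subject to
$$x\in X,\qquad u_1\le\dots\le u_n,\qquad\sum_ku_k=U_x.\tag{4}$$

Let $z_l$ be the value of the relaxation of $DOMP_l$. To a three-index point we associate the functions $u_k(t)=\sum_{e:C_e>t}x_e^k$. By [7, Theorem 2 and Corollary 2], these satisfy (4) whenever (1) and (3) hold, and $z_1\le z_2\le z_3$.

### 2.3. The sorting closure

For a set $S$ of $n$ couples, let $\chi(S)$ be the three-index 0/1 vector that places them in increasing order. Define
$$Q=\operatorname{conv}\{\chi(S):S\text{ is an assignment}\}.$$
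This is the integer assignment polytope of [7] with all facilities available and all clients assigned. A *sorting inequality* is any inequality valid for $Q$. The order constraints, their liftings and the staircase inequalities of [7] are examples.

Let $z_A$ be the bound obtained by adding all sorting inequalities to (1).

### 2.4. Preprocessing

Let $r_i=\min_jC_{ij}$, and let $r^1\le\dots\le r^n$ be these numbers in sorted order. Let $\bar r^1\le\dots\le\bar r^n$ be the sorted row maxima.

For distinct costs, the feasibility preprocessing of [7, Claim 1] restricts position $k$ to costs in $[r^k,\bar r^k]$. In (4) this means $u_k(t)=1$ for $t<r^k$ and $u_k(t)=0$ for $t\ge\bar r^k$. This is the only preprocessing we consider, and we denote the resulting bounds by $z_2^+$ and $z_3^+$. Every assignment respects it, so
$$z_2\le z_2^+\le z_3^+\le z_A\le z^*,\qquad z_3\le z_3^+.$$

For a fixed cost matrix, call a random set $S$ of $n$ distinct couples *admissible* if its marginals $x_e=\Pr(e\in S)$ belong to $X$.

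**Lemma 1.**

1. *If $S$ is admissible, then $z_3\le\mathbb Ef(S)$. If also $r^k\le c^k(S)\le\bar r^k$ always holds for all $k$, then $z_3^+\le\mathbb Ef(S)$.*
2. *$z_A$ is the minimum of $\mathbb Ef(S)$ over admissible random assignments.*

**Proof.** Each $\chi(S)$ fills every position once and satisfies (3), even if $S$ repeats a client. Hence $\mathbb E\chi(S)$ is feasible and has value $\mathbb Ef(S)$. The second statement restates the definition of $Q$. □

Auxiliary variables cannot improve on $z_A$ either. If $\varphi$ is a convex function of $(x_e)$ that is at most $f(S)$ at every assignment $S$, then $\min_X\varphi\le z_A$ by Jensen's inequality. This covers every linear model whose sorting part does not involve $y$ and is valid for all assignments, such as that of Ogryczak and Tamir [13] for nondecreasing weights.

## 3. Theoretical results

### 3.1. Comparison of formulations

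Put $\Lambda(m)=\sum_{k>n-m}\lambda^k$ for $m=0,\dots,n$ and interpolate linearly. Let $\Gamma$ be the greatest convex minorant of $\Lambda$ on $[0,n]$.

Let $0=k_0<\dots<k_q=n$ be the integers with $\Gamma(n-k_s)=\Lambda(n-k_s)$. *Block* $s$ consists of the positions $k_{s-1}<k\le k_s$. Denote its size by $d_s$ and its total weight by $w_s$. Then $w_s/d_s$ is nonincreasing in $s$, and
$$\Gamma(m)=\sum_sw_s\theta_s(m),\qquad\theta_s(m)=\min\{1,(m-n+k_s)^+/d_s\}.$$
We also need
$$B(\lambda)=\int_0^1\Gamma(nv)\,dv=\sum_sw_s\frac{k_{s-1}+k_s}{2n}.\tag{5}$$
Note that $\Gamma(m)\le m/n$. For nondecreasing weights equality holds, and $B(\lambda)=1/2$.

Our first result settles the question left open in [7].

**Proposition 1.** *For all nonnegative costs and weights,*
$$z_1=z_2=\min_{x\in X}\int_0^\infty\Gamma(U_x(t))\,dt.$$

**Proof.** Put $\mu^k=w_s/d_s$ for $k$ in block $s$, so that $\sum_{k>n-m}\mu^k=\Gamma(m)\le\Lambda(m)$. For a point satisfying (1) and (2), the numbers $\int u_k$ are nonnegative and nondecreasing in $k$. Therefore
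$$\sum_k\lambda^k\int u_k\ \ge\ \int\sum_k\mu^ku_k\ \ge\ \int\Gamma(U_x).$$
The first inequality is summation by parts. For the second, the numbers $u_k(t)\in[0,1]$ have sum $U_x(t)$. As $\mu^k$ is nonincreasing, their weighted sum is smallest when the last positions are filled first.

Conversely, given $x\in X$, set $u_k(t)=\theta_s(U_x(t))$ for $k$ in block $s$. This satisfies (4) and has value $\int\Gamma(U_x)$. Since $z_1\le z_2$, the result follows. □

### 3.2. Random costs

For the rest of Section 3 we make the following assumption.

**(H)** *The $n^2$ costs are independent and uniform on $[0,p]$, where $p=p(n)\to\infty$ and $K=n/p\ge K_0$ for a sufficiently large absolute constant $K_0$.*

Changing the interval applies the same affine map to all bounds and to $z^*$. It therefore does not affect the fraction of a gap that is closed.

Recall that $\varepsilon=\sqrt{\ln K/K}$, so $n\varepsilon^2=p\ln K$. We write *whp* for "with probability tending to one as $n\to\infty$". Constants in $O(\cdot)$ are absolute. The costs are almost surely distinct.

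For a binomial variable $Z$ with mean at most $\mu$, we use the Chernoff and Chebyshev bounds [4]:
$$\Pr\big(\pm(Z-\mathbb EZ)\ge\eta\big)\le e^{-\eta^2/(3\mu)}\quad(0\le\eta\le\mu),\tag{6}$$
$$\Pr(Z\ge\eta)\le4\mu/\eta^2\quad(\eta\ge2\mu).\tag{7}$$

Call client $i$ *regular* if $|\{j:C_{ij}\le t\}|\ge K(t-7\varepsilon)$ for all $t\in[0,2]$. Let $b$ be the number of irregular clients.

**Lemma 2.** *Under (H), the following hold whp.*

1. *For all $y\in Y$ and $t\in[0,1]$, $\sum_{ij:C_{ij}\le t}y_j\le n(t+5\varepsilon)$. Hence $U_x(t)\ge n(1-t-5\varepsilon)$ for all $x\in X$ and $t\ge0$.*
2. *$b\le n/K^3$.*
3. *Every set $D$ of at most $n/K$ clients has $\sum_{i\in D}r_i\le2n/K$.*
4. *$r^n=(1+o(1))(\ln n)/K$ and $\max\{2,r^n\}\le\bar r^1$.*

**Proof.** 1. It suffices to consider the $\binom np\le K^{2p}$ vertices of $Y$. For a vertex and a fixed $t$, the sum is binomial with mean $nt$. By (6), it exceeds $n(t+4\varepsilon)$ with probability at most $K^{-5p}$. Take a union bound over the vertices and a grid of at most $K$ points with mesh at most $\varepsilon$, and round $t$ up.

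2\. For fixed $t\le2$, (6) shows that $|\{j:C_{ij}\le t\}|<K(t-6\varepsilon)$ has probability at most $K^{-6}$. Rounding $t$ down to a multiple of $\varepsilon$, we see that a client is irregular with probability at most $K^{-5}$. By (7), $\Pr(b>n/K^3)\le4/p$.

3\. Since $\Pr(r_i>t)\le e^{-Kt}$, the independent variables $(r_i-1)^+$ have mean at most $e^{-K}/K$ and second moment at most $2e^{-K}/K^2$. By Chebyshev's inequality their sum is at most $n/K$ whp.

4\. The first claim follows from $\Pr(Kr^n\le v)=(1-(1-v/n)^n)^n$. For the second, $\bar r^1\ge p/2$ with probability at least $1-n2^{-n}$. □

We now construct a point $\bar x\in X$. Set $y_j=1$ if $j$ is the cheapest facility of an irregular client, and $y_j=(1-\varepsilon)/K$ otherwise. The sum is at most $(1-\varepsilon)p+b\le p$. Each client is allocated greedily, in order of cost, subject to $\bar x_{ij}\le y_j$.

Irregular clients then use only their cheapest couple. Regular clients satisfy
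$$\sum_{j:C_{ij}\le t}\bar x_{ij}\ge\min\{1,t-9\varepsilon\}\qquad t\ge0.\tag{8}$$

**Proposition 2.** *Under (H), whp $B(\lambda)-5\varepsilon\le z_1=z_2\le B(\lambda)+11\varepsilon$ for all $\lambda$.*

**Proof.** The lower bound follows from Proposition 1 and Lemma 2.1. For the upper bound we use $\bar x$. If $t\le1+9\varepsilon$, then $U_{\bar x}(t)\le n\min\{1,1+10\varepsilon-t\}$, so this range contributes at most $B(\lambda)+10\varepsilon$. For larger $t$ only irregular clients count. By $\Gamma(m)\le m/n$ and Lemma 2.3, they contribute at most $2/K\le\varepsilon$. □

### 3.3. On the bound given by the assignment polytope

We show that every fractional solution of $DOMP_2$ can be imitated by a mixture of true assignments. Let $\Psi(r)=\int_0^r\min\{1,t\}\,dt$.

**Theorem 1.** *Under (H), whp the following hold simultaneously for all $\lambda$:*
$$z_A\le z_2^++15\varepsilon,\qquad z_A\le z_2+\Psi(r^n)+21\varepsilon.$$

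**Proof.** Fix a matrix satisfying Lemma 2 and a solution $(x,u)$ of (4). Draw $\xi$ uniformly from $(0,1)$ and put $T_k=\min\{t\ge0:u_k(t)\le\xi\}$. Then $T_1\le\dots\le T_n$ and $\Pr(T_k>t)=u_k(t)$. Thus the solution has value $\sum_k\lambda^k\mathbb ET_k$.

Independently, draw a uniform bijection $\pi$ from the regular clients to $\{1,\dots,n-b\}$. By Lemma 2, every regular client $i$ satisfies
$$\Pr(T_{\pi(i)}\le t)\le\min\Big\{1,\frac{n-U_x(t)}{n-b}\Big\}\le\min\{1,t+6\varepsilon\}.\tag{9}$$
By (8) and (9), the cost of a facility drawn from row $i$ of $\bar x$ is stochastically at most $T_{\pi(i)}+15\varepsilon$. Quantile coupling therefore lets us draw that facility, given $T_{\pi(i)}$, so that its law is row $i$ of $\bar x$ and its cost never exceeds $T_{\pi(i)}+15\varepsilon$.

Do this for every regular client, and give each irregular client its cheapest couple. We obtain a random assignment $S$ with marginals $\bar x$, so $S$ is admissible.

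Match the irregular clients to positions $n-b+1,\dots,n$ in increasing order of $r_i$. The one matched to $k$ has cost at most $r^k$. Hence the costs of $S$ are bounded, in some order, by the nondecreasing sequence
$$T_k+15\varepsilon\quad(k\le n-b),\qquad\max\{T_k,r^k\}+15\varepsilon\quad(k>n-b).$$
The sorted costs obey the same bounds, and Lemma 1 gives
$$z_A\le\sum_k\lambda^k\mathbb ET_k+15\varepsilon+\sum_{k>n-b}\lambda^k\,\mathbb E(r^k-T_k)^+.\tag{10}$$

After preprocessing we have $T_k\ge r^k$, so the last sum vanishes. This proves the first inequality.

In general, $T_k\ge T_{\pi(i)}$ for $k>n-b$. Then (9) yields
$$\mathbb E(r^k-T_k)^+\le\int_0^{r^n}\min\{1,t+6\varepsilon\}\,dt\le\Psi(r^n)+6\varepsilon,$$
which proves the second. □

Next we show that the order $\varepsilon$ is exact. In the following two lemmas, $f$ is the average of the $\kappa=\lceil n/60\rceil$ largest costs. Put $a_{ij}=(1-C_{ij})^+$, so that $\mathbb Ea_{ij}=1/(2p)$ and $\mathbb Ea_{ij}^2=1/(3p)$.

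We use the following theorem of Feige [6]. If $Z$ is a sum of independent nonnegative variables, each with mean at most $w>0$, then $\Pr(Z<\mathbb EZ+w)\ge1/13$.

**Lemma 3.** *Under (H), for the $\kappa$-centrum, whp $z_A\ge\frac12-O(K^{-1/2})$.*

**Proof.** Let $W_i(y)=\sum_ja_{ij}y_j$. In a random assignment with marginals $x_{ij}\le y_j$, client $i$ has expected cost at least $1-W_i(y)$. Moreover, $f$ is at least the average cost over any set of $\kappa$ or more clients. It thus suffices to find, for every $y\in Y$, at least $n/52$ clients whose average $W_i(y)$ is at most $\frac12+O(K^{-1/2})$.

Let $M=\lceil\gamma n\rceil$. Let $\mathcal N$ be the set of nonnegative vectors with sum $p$ whose entries are multiples of $p/M$. We choose the absolute constant $\gamma>0$ so that $|\mathcal N|\le\binom{n+M}{M}\le e^{n/400}$ for large $n$.

Fix $y'\in\mathcal N$, let $y'_{j_0}$ be a largest entry, and put $w=y'_{j_0}/(2p)$. The terms of $W_i(y')$ with $j\ne j_0$ have means at most $w$ and total mean $\frac12-w$. By Feige's theorem, their sum is below $\frac12$ with probability at least $1/13$. Independently, $a_{ij_0}=0$ with probability at least $1/2$. Hence $\Pr(W_i(y')<\frac12)\ge1/26$.

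The rows are independent. By (6), the set $D(y')=\{i:W_i(y')<\frac12\}$ has fewer than $n/52$ elements with probability at most $e^{-n/312}$. So whp $|D(y')|\ge n/52$ for all $y'\in\mathcal N$.

We pass to an arbitrary $y\in Y$ by Maurey's sampling argument [14]. Draw $M$ facilities independently with probabilities $y_j/p$, and give mass $p/M$ to each draw. The resulting $y'\in\mathcal N$ satisfies
$$\mathbb E\sum_i\big(W_i(y')-W_i(y)\big)^2\le\frac pM\sum_iW_i(y)\le\frac n{\gamma K}.$$
Here $\sum_iW_i(y)\le n$ follows by integrating Lemma 2.1 over $[0,1]$. Choose an outcome $y'$ meeting this bound. By the Cauchy–Schwarz inequality, the average of $W_i(y)$ over $D(y')$ is at most $\frac12+\sqrt{52/(\gamma K)}$. □

**Lemma 4.** *Under (H), for the $\kappa$-centrum, whp $z_3^+\le\frac12-\frac\varepsilon3+O(K^{-1/2})$.*

**Proof.** We spread $y$ over facilities that are unusually cheap. The proof has three steps.

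*Step 1: the facilities.* Call column $j$ *rich* if $\sigma_j=\sum_ia_{ij}$ is at least $\tau=K(\frac12+\frac\varepsilon3)$. Let $\phi$ be the probability of this event, and let $\sigma'$ be $\sigma_j$ with one term removed.

Both sums have independent terms in $[0,1]$ and variance at least $K/4$. By the Berry–Esseen theorem, their distribution functions are within $O(K^{-1/2})$ of the corresponding normal ones. The threshold $\tau$ lies at most $\frac23\sqrt{\ln K}$ standard deviations above $\mathbb E\sigma_j=K/2$. The normal tail at $\frac23\sqrt{\ln K}$ has order $K^{-2/9}/\sqrt{\ln K}$. Consequently,
$$\phi\ge2K^{-1/4},\qquad\Pr(\tau-1\le\sigma'<\tau)=O(K^{-1/2}).$$
Both $\phi$ and $\Pr(j\text{ rich}\mid C_{ij}=t)$ lie between $\Pr(\sigma'\ge\tau)$ and $\Pr(\sigma'\ge\tau-1)$. By Bayes' rule, each entry of a rich column has density $(1+O(K^{-1/4}))/p$.

Put $L=\lfloor K^{3/4}\rfloor$ and $p'=p-\lfloor p/K^3\rfloor$. By (6), whp there are at least $nK^{-1/4}\ge p'L$ rich columns. Condition on the set of rich columns, and let $J$ consist of the first $p'L$ of them. The columns remain independent under this conditioning.

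*Step 2: the clients.* Let $H_i(t)=|\{j\in J:C_{ij}\le t\}|/L$. Then $LH_i(t)$ is binomial with mean $Lt(1+O(K^{-1/4}))$. Call $i$ *typical* if
$$|H_i(t)-t|\le\delta\quad\text{for all }t\in[0,2],$$
where $\delta=AK^{-1/4}$ and $A$ is a large absolute constant. Apply (6) with $\mu=3L$ and $\eta=LK^{-1/4}$ on a grid of $O(K^{1/4})$ points with mesh at most $K^{-1/4}$. It shows that $i$ is atypical with probability at most $K^{-5}$.

Let $b'$ count the atypical clients. Markov's inequality gives $\Pr(b'>n/K^4)\le1/K$. For bounded $K$ we need a second estimate.

Resampling one column changes $b'$ by at most the number of entries not exceeding 2 in the old and new columns. This number has second moment $O(K^2)/\phi=O(K^3)$. The Efron–Stein inequality [4] gives $\operatorname{Var}b'=O(nK^3)$, so $\Pr(b'>n/K^4)=O(K^{11}/n)$. The smaller of the two estimates is $O(n^{-1/12})$. Thus whp $b'\le n/K^4$, and in particular $p'+b'\le p$.

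Put $W_i=\int_0^1H_i=\frac1L\sum_{j\in J}a_{ij}$. Richness gives $\sum_iW_i\ge p'\tau$. Also $W_i\le\nu_i$, where $\nu_i=|\{j\in I:C_{ij}\le1\}|$. Without conditioning, the $\nu_i$ are independent binomials with $\mathbb E\nu_i^2\le K^2+K$ and $\mathbb E\nu_i^4=O(K^4)$. Hence whp $\sum_i\nu_i^2\le2nK^2$.

By the Cauchy–Schwarz inequality, atypical clients contribute at most $\sqrt2\,n/K$ to $\sum_iW_i$. The average of $W_i$ over typical clients is therefore at least $\frac12+\frac\varepsilon3-O(1/K)$.

For each typical client, select its $L$ cheapest couples in $J$. The $g$th has cost within $\delta$ of $g/L$, and $r_i\le\delta$ because $H_i(t)>0$ for $t>\delta$. The mean cost of these $L$ couples is
$$\int_0^\infty(1-H_i)^+=1-W_i+\int_0^1(H_i-1)^++\int_1^\infty(1-H_i)^+\le1-W_i+\delta^2.$$
So the mean cost $\bar c$ of all selected couples is at most $\frac12-\frac\varepsilon3+O(K^{-1/2})$.

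*Step 3: the fractional solution.* Let $g_0=\lceil2\delta L\rceil$. For $g\le g_0$, let $S'_g$ contain the $g$th selected couple of each typical client. These couples cost at most $4\delta$. The other selected couples cost more than $\delta$. Sort them by cost and cut the list into consecutive groups $S'_{g_0+1},\dots,S'_L$ of size $n-b'$.

Obtain $S_g$ from $S'_g$ by adding the cheapest couple of each atypical client. For uniform $g$, the set $S_g$ is admissible. Indeed, take $y_j=1$ at the cheapest facilities of atypical clients and $y_j=1/L$ on the rest of $J$.

The couples of each $S_g$ can be matched to the clients so that the couple matched to $i$ costs at least $r_i$. Thus $c^k(S_g)\ge r^k$. Lemma 2.4 gives $c^k(S_g)\le\bar r^k$, so the preprocessing is respected.

By Lemma 2.3, $f(S_g)$ exceeds the largest cost in $S'_g$ by at most $2n/(K\kappa)=O(1/K)$. For $g_0<g<L$, that largest cost is at most the mean cost in $S'_{g+1}$. For $g=L$ it is at most 2. Lemma 1 now gives
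$$z_3^+\le\bar c+\frac{4\delta g_0+2}{L}+O(1/K)\le\frac12-\frac\varepsilon3+O(K^{-1/2}).\qquad\square$$

**Theorem 2.** *Under (H), whp*
$$\frac\varepsilon4\le\max_\lambda\,(z_A-z_3^+)\le\max_\lambda\,(z_A-z_2^+)\le15\varepsilon.$$

**Proof.** Combine Theorem 1 with Lemmas 3 and 4, noting that $K^{-1/2}=\varepsilon/\sqrt{\ln K}$ and $K\ge K_0$. □

### 3.4. On the bound given by the order constraints

We now study $DOMP_3$ without preprocessing. Let $\log^*v$ be the number of times $\ln$ must be applied to $v$ to reach a value at most 1.

A client with no cheap facility can spread its allocation over many couples, so that it seldom fills the last position. The rarer such clients are, the more widely they can spread. This creates a tower of scales, each of which adds about $1/K$ to the bound.

**Lemma 5.** *Under (H), whp $z_3\le B(\lambda)+(\log^*n)/K+O(\varepsilon)$ for all $\lambda$.*

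**Proof.** *Regular clients.* Let $L=\lceil K\rceil$ and order the regular clients uniformly at random. List their cheapest couples in this order, then their second cheapest couples, and so on. The first $nL$ couples form the *pool*.

The $m$th pool element has rank $\lceil m/(n-b)\rceil\le m/n+2$ in its row. By regularity, its cost is at most
$$\frac{m/n+2}{K}+7\varepsilon\le\frac m{nL}+8\varepsilon\le2.\tag{11}$$

Draw $g$ uniformly from $\{1,\dots,L\}$. For each block $s$, put into $S_0$ the pool elements numbered from $k_{s-1}L+(g-1)d_s+1$ to $k_{s-1}L+gd_s$. Then $|S_0|=n$, and each pool element is chosen with probability $1/L$. For $k$ in block $s$, (11) gives
$$c^k(S_0)\le(k_{s-1}+gd_s/L)/n+8\varepsilon.$$
By (5), $\mathbb Ef(S_0)\le B(\lambda)+9\varepsilon$.

*Irregular clients.* Define
$$L_1=\min\{n,\lceil K^2\rceil\},\qquad L_{\ell+1}=\min\{n,\lfloor\exp(L_\ell^{1/3})\rfloor\},$$
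and stop at the first index $h$ with $L_h=n$. For $\ell+1<h$, the numbers $\alpha_\ell=L_\ell^{1/3}/4$ satisfy $\alpha_{\ell+1}\ge e^{\alpha_\ell}$. Hence $h\le\log^*n+O(1)$ and $\sum_\ell L_\ell^{-1/4}\le1$. Also $L_\ell\ge2K$ for all $\ell$.

A client *passes test $\ell$* if its $L_\ell$ cheapest couples each cost at most $(L_\ell+L_\ell^{3/4})/K$. Every client passes test $h$. By (6), a client fails test $\ell$ with probability at most $e^{-\sqrt{L_\ell}/6}$.

The *level* of an irregular client is the first test it passes. Let $n_\ell$ count the irregular clients of level $\ell$. Lemma 2.2 gives $n_1L_1\le n$, and (7) gives
$$\sum_{\ell<h}\Pr(n_{\ell+1}L_{\ell+1}>n)\le\frac4n\sum_{\ell<h}L_{\ell+1}^2e^{-\sqrt{L_\ell}/6}=O(1/n).$$
So whp $n_\ell L_\ell\le n$ for all $\ell$.

Let $S_\ell$ contain the $L_\ell$ cheapest couples of every client of level $\ell$, completed to size $n$ by a uniformly random subset of the pool. Then $f(S_\ell)\le(L_\ell+L_\ell^{3/4})/K$.

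*The mixture.* Let $S=S_\ell$ with probability $1/L_\ell$ for $\ell=1,\dots,h$, and let $S=S_0$ otherwise. Every couple lies in $S$ with probability at most $1/K$. Each irregular client occurs once in expectation. The regular clients all have the same expected number of occurrences, by their random order, and this number is one because $|S|=n$.

Thus $S$ is admissible with $y_j=1/K$ for all $j$, and
$$z_3\le B(\lambda)+9\varepsilon+\frac1K\sum_{\ell=1}^h(1+L_\ell^{-1/4})\le B(\lambda)+\frac{\log^*n}K+O(\varepsilon).\qquad\square$$

**Lemma 6.** *Under (H), whp every point satisfying (1) and (3) has*
$$K\int_1^\infty u_n(t)\,dt\ge\log^*n-\log^*K-O(1).$$
*This remains true if the constraints involving $y$ are dropped.*

**Proof.** By (1), constraint (3) reads $x_e^{k-1}+u_{k-1}(C_e)\le u_k(C_e)$. Summing over $k$ gives $x_e\le x_e^n+u_n(C_e)$. Together with $u_k\le u_n$, this yields
$$x_e\le u_n(t)\ \text{ for }t<C_e,\qquad U_x(t)\le n\,u_n(t).\tag{12}$$

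We work with the scaled costs $KC_e$, which are uniform on $[0,n]$, and put $G(v)=u_n(v/K)$. Let $R_0=\lceil K\rceil+1$ and $R_{\ell+1}=\lceil e^{3R_\ell}\rceil$. Let $h$ be the first index with $R_h>\frac1{10}\ln n$. Since $4R_{\ell+1}\le e^{4R_\ell}$, we have
$$h\ge\log^*n-\log^*K-O(1).$$

Fix $\ell<h$ and write $R=R_\ell$ and $R'=R_{\ell+1}\le n^{0.3}+1$. Let $D$ be the set of clients all of whose scaled costs exceed $R$. Its expected size is at least $ne^{-R-1}$. By (6),
$$|D|\ge ne^{-2R}\ge n^{0.8}$$
except with probability at most $\exp(-n^{0.8}/12)$.

Given $D$, the scaled costs in its rows are independent and uniform on $(R,n]$. For an integer $v$ with $R\le v<R'$, the number of them in $(v,v+1]$ is binomial with mean $|D|n/(n-R)\le(1+\frac1{2R})|D|$. It exceeds $(1+1/R)|D|$ with probability at most $\exp(-|D|/(24R^2))$. By a union bound, whp none of these exceptional events occurs for any $\ell$ or $v$.

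The clients of $D$ have total allocation $|D|$. Put $\Sigma_\ell=\sum_{v=R}^{R'-1}G(v)$. Then (12) gives
$$|D|\le(1+1/R)|D|\,\Sigma_\ell+nG(R').$$
Since $G$ is nonincreasing,
$$\frac{nG(R')}{|D|}\le\frac{e^{2R}\,\Sigma_\ell}{R'-R}\le\frac{\Sigma_\ell}R.$$
Therefore $\Sigma_\ell\ge1-2/R_\ell$. Summing over $\ell$, we obtain
$$\int_K^\infty G\ \ge\ \sum_{\ell<h}\Sigma_\ell\ \ge\ h-O(1).\qquad\square$$

**Theorem 3.** *Under (H), whp*
$$\max_\lambda\,(z_3-z_1)=\frac{\log^*n}K+O(\varepsilon),\qquad\max_\lambda\,(z_A-z_1)=\Psi(r^n)+O(\varepsilon).$$
*The $p$-center weights attain both values up to $O(\varepsilon)$.*

**Proof.** The upper bounds follow from Proposition 2, Lemma 5 and Theorem 1.

For the $p$-center, $z_1=\frac12+O(\varepsilon)$ and the objective is $\int u_n$. By (12) and Lemma 2.1, $u_n(t)\ge1-t-5\varepsilon$. Using this on $[0,1]$ and Lemma 6 on $[1,\infty)$ gives the first lower bound, since $(\log^*K)/K=O(\varepsilon)$.

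Points of $Q$ also have $u_n(t)=1$ for $t<r^n$. Hence $z_A\ge\frac12+\Psi(r^n)-5\varepsilon$. □

Together with Lemma 2.4, this gives two different thresholds.

**Corollary 1.** *Assume (H) and $p=o(n)$. Then $\max_\lambda(z_3-z_1)\to0$ in probability if and only if $p=o(n/\log^*n)$. Likewise, $\max_\lambda(z_A-z_1)\to0$ in probability if and only if $p=o(n/\ln n)$.*

## 4. Consequences for the usual test instances

### 4.1. The center objective

The random instances of [7] have $p$ close to $n/4$, $n/3$ or $n/2$. The next result covers every fixed ratio.

**Corollary 2.** *Fix $\rho\in(0,1)$, let $p=\lfloor\rho n\rfloor$, and let the costs be independent and uniform on $[0,n]$. For the $p$-center problem, whp*
$$z_1=z_2=O(1),\qquad z_3=\log^*n+O(1),\qquad z_2^+=z^*=(1+o(1))\ln n,$$
*where the constants depend on $\rho$.*

**Proof.** For a fixed matrix the bounds are nonincreasing in $p$. The upper bounds on $z_1$ and $z_3$ therefore follow, after rescaling, from Proposition 2 and Lemma 5 with $\min\{p,\lfloor n/K_0\rfloor\}$ facilities. The lower bound on $z_3$ follows from Lemma 6, which does not involve $y$.

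Finally, open $\lfloor p/2\rfloor$ fixed facilities. A client has none of them within cost $\frac12\ln n$ with probability $o(1)$. Whp there are at most $p/2$ such clients, and we open their cheapest facilities. As $r^n=(1+o(1))\ln n$, this gives $z^*\le r^n\le z_2^+$. □

Thus, in this setting, the order constraints close a vanishing fraction of the gap, while the preprocessing closes all of it.

### 4.2. The other weight vectors

**Proposition 3.** *Assume (H) and $p=o(n)$, and let $\lambda^k\le\beta/n$ for all $k$, with $\beta$ fixed. In probability, each of $z_1,z_2,z_3,z_2^+,z_3^+,z_A$ equals $B(\lambda)+o(1)$, whereas*
$$z^*=\int_0^1\Lambda(nv)\,\frac{dv}v+o(1).$$

**Proof.** By Lemma 2.3, the last sum in (10) is at most $2\beta/K$. The first claim then follows from Proposition 2.

For $|J|=p$, let $N_J(t)$ count the clients with $\min_{j\in J}C_{ij}>t$. The value of $J$ is $\int_0^\infty\Lambda(N_J(t))\,dt$. By the Dvoretzky–Kiefer–Wolfowitz inequality [11],
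$$\Pr\Big(\sup_{0\le t\le p}\big|N_J(t)/n-(1-t/p)^p\big|>2\varepsilon\Big)\le2e^{-8n\varepsilon^2}=2K^{-8p}.$$
There are at most $K^{2p}$ sets $J$, and $v\mapsto\Lambda(nv)$ is $\beta$-Lipschitz. Hence, for fixed $T$, whp and uniformly in $J$,
$$\int_0^T\Lambda(N_J(t))\,dt=\int_0^T\Lambda(ne^{-t})\,dt+o(1).$$
Beyond $T$, the integral of $\Lambda(ne^{-t})$ is at most $\beta e^{-T}$. For one fixed $J$, so is the expected integral of $\Lambda(N_J(t))$. Apply Markov's inequality, let $T\to\infty$ and substitute $v=e^{-t}$. □

Table 1 evaluates these limits for the other seven types of weights used in [7], normalized to sum one.

**Table 1.** Limits under (H) with $p=o(n)$. The gap is $1-z_A/z^*$, for costs on an interval starting at zero.

| Weights in [7] | Limit of $\Lambda(nv)$ | $z^*$ | $z_1$ and $z_A$ | Gap |
|---|---|---|---|---|
| T1, T5–T8 (median, periodic, random, centdian) | $v$ | 1 | 0.5 | 50% |
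| T3 ($\lfloor n/2\rfloor$-centrum) | $\min\{1,2v\}$ | $1+\ln2$ | 0.5 | 70.5% |
| T4 (trimmed mean) | $\min\{1,(v-0.1)^+/0.8\}$ | 0.831 | 0.45 | 45.8% |

## 5. Concluding remarks

Under (H), sorting inequalities can improve the preprocessed bound of $DOMP_3$ by $\Theta\big(\sqrt{(p/n)\ln(n/p)}\big)$ for the most favorable weights, and by no more. When $p=o(n)$ this quantity vanishes, while the gaps in Table 1 remain.

To reduce those gaps, a formulation must link allocations to the limited number of facilities more strongly than through $x_{ij}\le y_j$. Models that do so, such as the set partitioning formulation of [5], are not covered by our upper bounds.

The results on random costs are asymptotic, and we have not tried to make $K_0$ small. It remains open to determine the sharp constant in Theorem 2 and to obtain analogous results for random Euclidean costs.
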